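# Minimax shape estimation for dense dynamic networks with unknown activation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic stochastic block model of Zhang and Chen (2024), an edge can form only after both endpoints become active, and the activation times are unobserved. This study determines what these unknown times cost. We consider dense networks on $p$ nodes with a fixed number of separated clusters, each containing positive fractions of early and late nodes. The connecting intensities lie in a sufficiently large $s$-Hölder ball, and the loss is squared $L^2$-distance up to translation. We prove that the minimax risk has the known-shift order $p^{-4s/(2s+1)}$ if and only if $s<1/2$ or $s\ge3/2$. Its order is $(\log p)/p$ for $1/2\le s<1$ and $(p\log p)^{-s}$ for $1\le s<3/2$. The last two lower bounds come from pairs of intensities that cannot be distinguished even with polynomially many independent networks. If the order of activation is revealed, the known-shift rate is attainable for every $s>0$.

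*Key words and phrases.* Dynamic networks, information percolation, minimax lower bounds, shape invariant models.

## 1. Introduction

Neurons in a developing circuit mature at different times, so two neurons with the same role may form their connections far apart in time. Zhang and Chen (2024) model this by delaying each connecting intensity until the later of two activation times. They establish identifiability, propose least squares procedures, and leave convergence rates for future work.

Three features make the best possible rate hard to predict. First, about $p^2$ edges are available for the intensities, but only $p$ for each activation time. Second, a rough intensity is more sensitive to misalignment, but may also be easier to align. Third, every edge depends on two activation times through their maximum, so the data do not split into independent shifted curves.

For block models without shifts, minimax rates are given by Gao, Lu and Zhou (2015) and, in discrete time, by Pensky (2019). For independent shifted curves or point processes, Bigot and Gadat (2010) and Bigot et al. (2013) obtain rates when the shift density is known and the information per curve is fixed. The closest work is Bigot and Gendre (2013), who observe $J$ curves at $n$ points each. For smoothness $s\ge2$ and $J$ growing no faster than $n^{1/6}$, they prove an upper bound $n^{-1}+(nJ)^{-2s/(2s+1)}$. However, their lower bound contains only the second term, and so does not show that unknown shifts cost anything.

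Related questions arise in multi-reference alignment. Bandeira, Niles-Weed and Rigollet (2020) show that Fourier phases are hard to learn when the active frequencies have no short additive relations. Romanov, Bendory and Ordentlich (2021) find a transition at logarithmic signal-to-noise ratio. Our construction draws on both ideas. Dou, Fan and Zhou (2024) obtain minimax rates for generic bandlimited signals, and Al-Ghattas et al. (2025) obtain upper bounds for compactly supported functions. These results concern independent observations with one shift each, and do not cover the coupling created by a network.

In this paper we find the minimax rate for the shapes of the intensities, including logarithmic factors, under quantitative versions of the identifiability conditions. Section 2 states the result. Section 3 constructs the indistinguishable intensities, and Section 4 gives estimators that match the lower bounds. All remaining proofs are in the Supplementary Material below.

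## 2. Model and minimax rates

Each node $i\in[p]$ has a membership $z_i\in[K]$ and a time shift $v_i\in[0,1]$. Let $\mathcal C_q\equiv\{i:z_i=q\}$. The functions $f_{q,k}=f_{k,q}\ge0$ vanish outside $[0,1]$ and have integral at most one. We observe independent connecting times $t_{i,j}=t_{j,i}\in[0,2]\cup\{\infty\}$, $i<j$, whose density on $[0,2]$ is

$$\lambda_{i,j}=S^{w_{i,j}}f_{z_i,z_j},\qquad w_{i,j}\equiv\max(v_i,v_j),\qquad S^wf(t)\equiv f(t-w).\tag{1}$$

The value $\infty$ means that no edge forms. This is the model of Zhang and Chen (2024) with $T=2$.

Let $d(f,f')\equiv\inf_{c\in\mathbb R}\|f-S^cf'\|_2$. Our loss is

$$\mathcal L(\hat{\mathbf f},\mathbf f)\equiv\min_\sigma\max_{q,k}d^2(\hat f_{\sigma(q),\sigma(k)},f_{q,k}),$$

where $\sigma$ ranges over permutations of $[K]$. For $s>0$ and $r=\lceil s\rceil-1$, let $\mathcal H(s,L)$ consist of the functions on $\mathbb R$ that vanish outside $[0,1]$, have derivatives of orders $0,\dots,r$ bounded by $L$, and satisfy $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$.

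**Assumption 1.** For a constant $\alpha>0$:

(A1) Every $f_{q,k}$ belongs to $\mathcal H(s,L)$ and has integral at least $\alpha$.

(A2) If $q\ne q'$, then $\max_kd(f_{q,k},f_{q',k})\ge\alpha$.

(A3) For some $b$, every cluster has at least $\alpha p$ nodes with $v_i\le b$ and at least $\alpha p$ nodes with $v_i\ge b+\alpha$.

Let $\Theta_p$ be the set of all such $(\mathbf f,\mathbf z,\mathbf v)$, and define

$$\psi_p\equiv\begin{cases}(\log p)/p,&0<s<1,\\(p\log p)^{-s},&s\ge1.\end{cases}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $p$, and $p$ is always sufficiently large.

**Theorem 1.** *Fix $s>0$, $K\ge1$, $0<\alpha\le1/(5K)$ and $L\ge L_0$, where $L_0$ depends only on $s$.*

(P1) *The minimax risk satisfies*

$$\inf_{\hat{\mathbf f}}\sup_{\Theta_p}\mathbb E\,\mathcal L(\hat{\mathbf f},\mathbf f)\asymp p^{-4s/(2s+1)}+\psi_p.$$

(P2) *Fix $D>0$. Suppose that we observe at most $p^D$ independent networks with parameters in $\Theta_p$, sharing $\mathbf f$ but each having its own shifts. The minimax risk is still $\gtrsim\psi_p$, even if the memberships are known and every shift is known to within $p^{-1/2}\log p$.*

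(P3) *For one network, the minimax risk over the subset of $\Theta_p$ with $v_1\le\dots\le v_p$ is of order $p^{-4s/(2s+1)}$.*

Thus (P1) has four regimes.

| Smoothness | Minimax risk | Same order as with known shifts? |
|---|---|---|
| $0<s<1/2$ | $p^{-4s/(2s+1)}$ | yes |
| $1/2\le s<1$ | $(\log p)/p$ | no |
| $1\le s<3/2$ | $(p\log p)^{-s}$ | no |
| $s\ge3/2$ | $p^{-4s/(2s+1)}$ | yes |

For Lipschitz intensities, for example, the risk rises from $p^{-4/3}$ to $1/(p\log p)$. By (P2), polynomially many additional subjects do not improve this order. By (P3), knowing the order of activation removes the penalty.

Conditions A2 and A3 are quantitative forms of Conditions C1 and C2 of Zhang and Chen (2024), and A1 implies their C3. Their C4 fixes the time origin, which our loss ignores. The examples below satisfy C4 as well, so the lower bounds also apply to the unaligned integrated squared error used in their simulations.

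## 3. Indistinguishable intensities

Let $g$ be the probability density proportional to $\exp[-1/\{x(1-x)\}]$ on $(0,1)$. For an amplitude $a>0$, frequencies $\boldsymbol\xi\in\mathbb R^J$ and phases $\boldsymbol\theta\in\mathbb R^J$, put

$$f_{\boldsymbol\theta}(x)\equiv\tfrac12g(x)\Big\{1+a\sum_{j=1}^J\cos(\xi_jx+\theta_j)\Big\}.\tag{2}$$

Write $\ell\equiv\log p$ and $\delta\equiv\ell/\sqrt p$. We draw the shifts as

$$v_i=y_i+\varepsilon_i,\qquad y_i\equiv\frac14+\frac i{2p},\tag{3}$$

where the $\varepsilon_i$ are independent $N(0,1/p)$ variables conditioned on $|\varepsilon_i|\le\delta$. Let $P_{\boldsymbol\theta}$ be the marginal law of the one-cluster network with intensity (2) and shifts (3).

**Proposition 1.** *Fix $D>0$ and $\gamma\in(0,1]$. There are constants $c_*>0$ and $C_*\ge1$ with the following property. If $1\le J\le\ell$, $a^2\le c_*/p$, and*

$$|\mathbf k\cdot\boldsymbol\xi|\ge C_*\sqrt{p\ell}\quad\text{for all }\mathbf k\in\mathbb Z^J\text{ with }0<\|\mathbf k\|_1\le\gamma\ell,\tag{4}$$

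*then $\mathrm{TV}(P_{\boldsymbol\theta},P_{\boldsymbol\theta'})\le p^{-D}$ for all $\boldsymbol\theta,\boldsymbol\theta'$.*

**Proposition 2.** *For any $s,D>0$, one can choose a constant $\gamma$, parameters $J,a,\boldsymbol\xi$ satisfying the hypotheses of Proposition 1, and phases $\boldsymbol\theta$ such that $f_{\boldsymbol\theta},f_{\mathbf 0}\in\mathcal H(s,L_0)$ and $d^2(f_{\boldsymbol\theta},f_{\mathbf 0})\gtrsim\psi_p$.*

The proofs are in Sections S1 and S2. The idea is that averaging over the shifts erases the phases. The difficulty is that the maximum in (1) is not smooth, and it couples each node to about $\sqrt p$ nodes with nearly equal shifts. We cannot avoid this by fixing half of the shifts, because the edges among those nodes would give direct samples from $f_{\boldsymbol\theta}$.

Instead, we replace the many weak observations on close pairs by a few strong ones, without decreasing the information. This adapts the channel comparison of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Our retained observations are amplified but still noisy. The network then breaks into components of bounded size. Since the maximum commutes with translation, the likelihood is analytic in the common shift of each component.

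*Proof of (P2).* Take $z_i\equiv i\pmod K$. For $f\in\{f_{\boldsymbol\theta},f_{\mathbf 0}\}$, set

$$f_{q,q}=f,\qquad f_{q,k}=f/2\quad(q\ne k).\tag{5}$$

We have $f\ge0$, $\int f=1/2+o(1)$ and $d(f,f/2)\ge\|f\|_2/2\ge\frac12\int f$. Hence Assumption 1 holds with $b=2/5$ for every realization of (3).

This network is obtained from the one-cluster network by deleting each between-cluster edge with probability $1/2$. Apply the propositions with $D+1$ in place of $D$, drawing the shifts independently for each network. The two joint laws are within $1/p$ in total variation, while the loss between the two parameters is $\gtrsim\psi_p$. Le Cam's two-point inequality completes the proof. ∎

## 4. Estimation procedure

The procedures below use $s,L,\alpha$ and $K$. They return zero if a step is undefined. Any output with $L^2$-norm above $2L$ is also replaced by zero, which bounds the loss without increasing it.

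*Least squares step.* We minimize the criterion in equation (3) of Zhang and Chen (2024),

$$\sum_{i<j}\Big\{\|\lambda'_{i,j}\|_2^2-2\lambda'_{i,j}(t_{i,j})\Big\},\qquad\lambda'_{i,j}(\infty)\equiv0,\tag{6}$$

over a finite set $\mathcal N$ of parameters. Memberships are arbitrary, and shifts lie on a grid of mesh $p^{-1/\min(s,1)}$. Intensities lie in a minimal sup-norm $p^{-2s/(2s+1)}$-net of the nonnegative functions in $\mathcal H(s,L)$. For $s<1$, this is the final estimator. For $s\ge1$, we use three further steps, based on the scores

$$R_i\equiv p^{-1}\sum_{j\ne i}t_{i,j}\mathbf I(t_{i,j}<\infty).$$

*Clustering step.* For each pair $i,i'$, delete these two nodes, and compute the scores and least squares memberships from the remaining network. In estimated cluster $k$, take the $\lfloor\alpha p/2\rfloor$ nodes with highest scores. Let $T_k$ be a largest subset of them whose scores lie in an interval of length $p^{-1/3}$.

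Let $\hat h_{i,k}$ be the histogram density estimate from $\{t_{i,j}:j\in T_k\}$, with $\lceil\ell\rceil$ equal bins on $[0,2]$ and sample size $|T_k|$. Define $\hat h_{i',k}$ likewise. Put $i$ and $i'$ in the same cluster when $\max_kd(\hat h_{i,k},\hat h_{i',k})<\alpha/2$.

*Selection step.* Color the pairs red or blue by independent fair coins. Recompute the scores from the red pairs and double them. Set $n\equiv\lceil\alpha p\rceil$ and $m\equiv\lfloor\alpha^2p/8\rfloor$.

To estimate $f_{q,k}$, let $B$ contain the $n$ nodes of cluster $q$ with highest scores. Let $A$ contain the nodes of cluster $k$ whose scores exceed its $n$th smallest score by at most $2p^{-1/3}$. For $i\in B$, let $Y_{i,1},\dots,Y_{i,2m}$ be the first $2m$ finite blue times from $i$ to $A$, in order of node index.

*Deconvolution step.* As in deconvolution with repeated measurements (Delaigle, Hall and Meister (2008)), we estimate the alignment error from the data and remove it. Put

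$$\bar Y_i\equiv\frac1m\sum_{l>m}Y_{i,l},\qquad\hat\tau^2\equiv\min\Big\{1,\frac1{2nm}\sum_{i\in B}\sum_{l\le m}(Y_{i,l}-Y_{i,l+m})^2\Big\},$$

$$\hat\varphi(\omega)\equiv e^{\hat\tau^2\omega^2/(2m)}\frac1{nm}\sum_{i\in B}\sum_{l\le m}e^{\mathrm i\omega(Y_{i,l}-\bar Y_i)}.\tag{7}$$

Let $\hat\rho$ be the fraction of connected pairs in block $(q,k)$. The estimator is

$$\hat f_{q,k}(x)\equiv\frac{\hat\rho}{2\pi}\int_{-\Omega}^{\Omega}e^{-\mathrm i\omega x}\hat\varphi(\omega)\,d\omega,\qquad\Omega\equiv\begin{cases}\frac12\sqrt{(3/2-s)m\ell},&1\le s<3/2,\\p^{2/(2s+1)},&s\ge3/2.\end{cases}\tag{8}$$

**Proposition 3.** *Uniformly over $\Theta_p$, the estimator (6) for $s<1$ and the estimator (8) for $s\ge1$ have risk $\lesssim p^{-4s/(2s+1)}+\psi_p$.*

Proposition 3 is proved in Section S3. Section S4 proves the known-shift lower bound and (P3). Together with (P2), these results give Theorem 1.

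**Remark 1.** When $K=1$ and $s\ge1$, the least squares and clustering steps are unnecessary, and the estimator is explicit. Otherwise the procedure uses exhaustive search. Our upper bounds do not concern the iterative algorithms of Zhang and Chen (2024), although the lower bounds apply to them.

## 5. Discussion

Under Assumption 1, unknown activation times change the minimax rate for one network exactly when $1/2\le s<3/2$. Several questions remain.

First, we estimate each shape up to its own translation. The relative timing of different blocks is a further parameter, which our upper bounds do not address. Second, we assume dense networks and well-spread shifts, and the rates may change without these conditions. Finally, we do not know whether the rate $(\log p)/p$ is attainable in polynomial time.

## Supplementary Material

A quantity is *negligible* if it is $O(p^{-N})$ for every fixed $N$, uniformly over the parameters under consideration. An event is negligible if its probability is.

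### S1. Proof of Proposition 1

Let $\beta\ge2$ be a constant chosen at the end. Put $c_*=e^{-2\beta}$ and $\kappa=p^{-2/5}$.

*Step 1: One observation.* For $e=\{i,j\}$, let $u_e=w_e-\max(y_i,y_j)$, so that $|u_e|\le\delta$. Let $X_e=t_e-\max(y_i,y_j)$ if this number lies in $I=[\ell^{-2},1-\ell^{-2}]$, and let $X_e=\infty$ otherwise. A finite time is lost with probability $O(e^{-\ell^2/2})$. The network is therefore a function of $(X_e)$ outside a negligible event, and it suffices to compare the laws of $(X_e)$.

Let $Q$ have density $g/2$ on $I$, with its remaining mass, at least $1/2$, at $\infty$. For $x\in I$, define

$$G_u(x)=\frac{g(x-u)}{g(x)},\qquad W_{\boldsymbol\phi}(x)=a\sum_j\cos(\xi_jx+\phi_j),\qquad h_{u,\boldsymbol\phi}=G_u(1+W_{\boldsymbol\phi})-1.$$

Define $h_{u,\boldsymbol\phi}(\infty)$ by $\int h_{u,\boldsymbol\phi}\,dQ=0$. Given the shifts, $X_e$ has $Q$-density $1+h_{u_e,\boldsymbol\theta-u_e\boldsymbol\xi}$.

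These functions extend analytically to complex arguments with

$$|u|\le2\delta,\qquad|\operatorname{Im}u|\le\sqrt{\ell/p},\qquad\max_j|\operatorname{Im}\phi_j|\le\beta.$$

On this domain we claim that

$$\|h_{u,\boldsymbol\phi}\|_\infty\le\kappa,\qquad\int(\operatorname{Im}h_{u,\boldsymbol\phi})^2dQ\le C_1\ell/p,\tag{9}$$

where $C_1$ is an absolute constant.

Indeed, $|(\log g)'(x-u)|\le C\{x(1-x)\}^{-2}$ for $x\in I$. Hence

$$G_u=1+O(\ell^5/\sqrt p),\qquad|\operatorname{Im}G_u(x)|\le C|\operatorname{Im}u|\{x(1-x)\}^{-2},$$

and $\{x(1-x)\}^{-2}$ is square integrable against $g$. Also $|W_{\boldsymbol\phi}|\le Jae^\beta\le\ell/\sqrt p$.

By (4), the frequencies $\pm\xi_j$ are at least $\sqrt p$ apart. The Fourier transform of $g$ decays faster than any power, so the cross terms in $\int|W_{\boldsymbol\phi}|^2g$ are negligible. The diagonal terms total at most $Ja^2e^{2\beta}\le\ell/p$. This proves (9) on $I$. The atom at $\infty$ is handled by $Q(I)\le Q(\{\infty\})$ and the Cauchy–Schwarz inequality.

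*Step 2: Amplifying and erasing.* Call $\{i,j\}$ *near* if $|y_i-y_j|\le2\delta$, and *far* otherwise. In a modified experiment, each near pair is independently *open* with probability $12\kappa^2$. An open pair gives an observation with $Q$-density $1+h/(2\kappa)$ in place of $1+h$. Other near pairs give an erasure symbol. Far pairs are unchanged.

Let a fair bit $H$ select $\boldsymbol\theta$ or $\boldsymbol\theta'$. We show that the modification does not decrease the mutual information between $H$ and the data. Replace the near pairs one at a time. By the chain rule, it suffices to compare the information in one pair conditionally on all other observations.

Under this conditioning, let $h_H$ be the conditional mean of that pair's function $h$ given $H$, and let $V=\int\operatorname{Var}\{h_H(x)\}\,dQ(x)$. The conditional information is the integrated Jensen gap of $x\log x$, whose second derivative lies in $[2/3,2]$ on $[1/2,3/2]$. It is therefore at most $V$ before the replacement. Afterwards it is at least

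$$12\kappa^2\cdot\frac13\cdot\frac V{4\kappa^2}=V.$$

For a fair bit, mutual information lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$. Writing $\mathrm{TV}'$ for the distance in the modified experiment, we obtain

$$\mathrm{TV}(P_{\boldsymbol\theta},P_{\boldsymbol\theta'})\le\sqrt{2\,\mathrm{TV}'}+\text{negligible}.\tag{10}$$

*Step 3: Bounded components.* Each node belongs to at most $8\sqrt p\,\ell$ near pairs, so its expected open degree is at most $p^{-1/4}$. Counting trees grown one edge at a time shows that some open component has more than $n_0$ nodes with probability at most $n_0!\,p^{1-n_0/4}$. Fix $n_0=\lceil8D\rceil+13$, so that this is at most $p^{-2D-2}$.

For each component $\mathcal S$, including singletons, write

$$\varepsilon_i=U_{\mathcal S}+\zeta_i\quad(i\in\mathcal S),\qquad U_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}\varepsilon_i.$$

Reveal the open graph and all the $\zeta_i$. Their joint law does not depend on the phases. Outside a negligible event, $\max_i|\zeta_i|\le\delta/2$. Fix a realization with this property and with all components of size at most $n_0$.

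Conditionally, the $U_{\mathcal S}$ are independent. The density $\nu$ of $U_{\mathcal S}$ is proportional to $e^{-|\mathcal S|pu^2/2}$ on

$$[u_-,u_+]=\Big[-\delta-\min_{\mathcal S}\zeta_i,\ \delta-\max_{\mathcal S}\zeta_i\Big].$$

This interval contains $[-\delta/2,\delta/2]$, so $\nu(u_\pm)$ are negligible.

Assign to $\mathcal S$ its open pairs and the far pairs whose endpoint with larger $y_i$ lies in $\mathcal S$. For a far pair, that endpoint also has the larger shift. Thus every assigned pair satisfies $u_e=c_e+U_{\mathcal S}$ for a revealed number $c_e$. The observations assigned to different components are conditionally independent.

*Step 4: One component.* Let $\chi_e=1$ for far pairs and $\chi_e=1/(2\kappa)$ for open pairs. Over the pairs assigned to $\mathcal S$, we have $\sum_e\chi_e^2\le2n_0^2p$. Put

$$F(u,\boldsymbol\phi)=\prod_e\big\{1+\chi_eh_{c_e+u,\,\boldsymbol\phi-c_e\boldsymbol\xi}(x_e)\big\}.$$

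The assigned observations have density $\int\nu(u)F(u,\boldsymbol\theta-u\boldsymbol\xi)\,du$ with respect to a product of copies of $Q$. Let $\|\cdot\|$ be the $L^1$-norm for this product measure.

Suppose that $\operatorname{Re}u\in[u_-,u_+]$, $|\operatorname{Im}u|\le\sqrt{\ell/p}$ and $|\operatorname{Im}\phi_j|\le\beta$. For complex $|w|\le1/2$, we have $|1+w|\le1+\operatorname{Re}w+(\operatorname{Im}w)^2$. Together with $\int h\,dQ=0$ and (9), this gives

$$\|F(u,\boldsymbol\phi)\|\le\prod_e(1+C_1\chi_e^2\ell/p)\le p^{C_2},\qquad C_2=2C_1n_0^2.$$

The constant $C_2$ does not depend on $\beta$ or $C_*$.

Now $F$ is a trigonometric polynomial $\sum_{\mathbf k}F_{\mathbf k}(u)e^{\mathrm i\mathbf k\cdot\boldsymbol\phi}$. Moving $\phi_j$ by $-\mathrm i\beta\operatorname{sgn}(k_j)$ in the formula for its coefficients gives

$$\|F_{\mathbf k}(u)\|\le p^{C_2}e^{-\beta\|\mathbf k\|_1}.\tag{11}$$

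The density of the assigned observations equals

$$\sum_{\mathbf k}e^{\mathrm i\mathbf k\cdot\boldsymbol\theta}\int_{u_-}^{u_+}\nu(u)F_{\mathbf k}(u)e^{-\mathrm iu\,\mathbf k\cdot\boldsymbol\xi}\,du.$$

The term $\mathbf k=\mathbf 0$ does not depend on $\boldsymbol\theta$. Since $\beta\ge2$, we have $\sum_{\mathbf k}e^{-\beta\|\mathbf k\|_1/2}\le e^J\le p$. By (11), the terms with $\|\mathbf k\|_1>\gamma\ell$ have total norm at most $p^{C_2+1-\beta\gamma/2}$.

For each remaining term, move the path of integration by $-\mathrm i\sqrt{\ell/p}\,\operatorname{sgn}(\mathbf k\cdot\boldsymbol\xi)$. Throughout the resulting rectangle, $|\nu(u)|\le p^{n_0/2}\nu(\operatorname{Re}u)$. On the new horizontal side, (4) gives $|e^{-\mathrm iu\mathbf k\cdot\boldsymbol\xi}|\le p^{-C_*}$. On the vertical sides this factor is at most one. These terms therefore have total norm at most

$$p^{C_2+1+n_0/2}\big\{p^{-C_*}+\nu(u_-)+\nu(u_+)\big\}.$$

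Choose $\beta$ and $C_*$ so large that the two totals sum to at most $p^{-2D-3}$. Summing over components and adding the exceptional events gives $\mathrm{TV}'\le3p^{-2D-2}$. The result follows from (10). ∎

### S2. Proof of Proposition 2

If all $\xi_j\ge1$ and $a\sum_j\xi_j^s\le1$, the product rule gives $f_{\boldsymbol\theta}\in\mathcal H(s,L_0)$, with $L_0$ depending only on $s$.

Write $\mathcal Ff(\omega)=\int e^{\mathrm i\omega x}f(x)\,dx$. Under (4), for $|\omega|\le1$ and up to negligible errors,

$$\mathcal Ff_{\boldsymbol\theta}(\omega)=\tfrac12\mathcal Fg(\omega),\qquad\mathcal Ff_{\boldsymbol\theta}(\omega-\xi_j)=\tfrac a4e^{\mathrm i\theta_j}\mathcal Fg(\omega).$$

Moreover, $|\mathcal Fg(\omega)|\ge\cos(1/2)$. Apply Plancherel's identity and keep these $J+1$ disjoint frequency intervals. Uniformly in $c\in\mathbb R$,

$$\begin{aligned}\|f_{\boldsymbol\theta}-S^cf_{\mathbf 0}\|_2^2+\text{negligible}&\gtrsim\int_{-1}^1\Big\{|1-e^{\mathrm i\omega c}|^2+a^2\sum_j|e^{\mathrm i(\theta_j+\xi_jc)}-e^{\mathrm i\omega c}|^2\Big\}d\omega\\&\gtrsim\min(c^2,1)+a^2\sum_j|e^{\mathrm i(\theta_j+\xi_jc)}-1|^2.\end{aligned}\tag{12}$$

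The last step uses $|x-y|^2\ge|x-1|^2/2-|y-1|^2$ and $Ja^2\le1/2$.

*The case $s\ge1$.* Take $\gamma=J=1$, $\xi=C_*\sqrt{p\ell}$, $a=\xi^{-s}$ and $\theta=\pi$. Then $pa^2\to0$ and (4) holds. If $|c|\ge1/\xi$, the first term on the last line of (12) is at least $\xi^{-2}\ge a^2$. Otherwise the second term is at least $a^2$. Hence $d^2(f_\pi,f_0)\gtrsim(p\ell)^{-s}$.

*The case $s<1$.* Choose $\eta\in(0,1]$ with $s(1/2+\eta)<1/2$. Set

$$\gamma=\eta/4,\qquad J=\lfloor\gamma\ell\rfloor,\qquad a^2=c_*/p,\qquad\Xi=p^{1/2+\eta}.$$

Draw the $\xi_j$ independently and uniformly from $[\Xi,2\Xi]$. A fixed nonzero $\mathbf k$ violates (4) with probability at most $2C_*\sqrt\ell\,p^{-\eta}$. There are at most $2^J\binom{2J}J\le8^J\le p^{3\eta/4}$ vectors to consider, so some $\boldsymbol\xi$ satisfies (4). Fix it, and note that $a\sum_j\xi_j^s\to0$.

Next draw $\boldsymbol\theta$ uniformly from $[0,2\pi)^J$. For fixed $c$, the probability that at least half of the numbers $|e^{\mathrm i(\theta_j+\xi_jc)}-1|$ are below $\epsilon$ is at most $2^J\epsilon^{J/2}$. This is at most $p^{-3}$ for a sufficiently small constant $\epsilon$.

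Take a union bound over a grid of $[-1,1]$ with mesh $p^{-2}$. Since $\xi_jp^{-2}\to0$, some $\boldsymbol\theta$ makes the last sum in (12) at least $J\epsilon^2/8$ for all $|c|\le1$. For $|c|>1$, we have $\min(c^2,1)=1$. Therefore $d^2(f_{\boldsymbol\theta},f_{\mathbf 0})\gtrsim a^2J\asymp\ell/p$. ∎

### S3. Proof of Proposition 3

We use two entropy bounds (van der Vaart and Wellner (1996), Theorems 2.7.1 and 2.7.5). The class $\mathcal H(s,L)$ has sup-norm $\eta$-nets of log-cardinality $O(\eta^{-1/s})$. Nondecreasing vectors in $[0,2]^n$ have $\eta$-nets of log-cardinality $O(1/\eta)$ in root mean square distance, uniformly in $n$.

*Least squares.* For a candidate $\lambda'$, let $\Delta(\lambda')=\sum_{i<j}\|\lambda'_{i,j}-\lambda_{i,j}\|_2^2$. The criterion (6) at $\lambda'$, minus its value at the truth, is $\Delta(\lambda')-2Z$. Here $Z$ is a sum of independent centered variables bounded by $2L$, with total variance at most $L\Delta(\lambda')$.

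Bernstein's inequality gives $|Z|\le\Delta(\lambda')/4+Cx$ with probability at least $1-2e^{-x}$. By a union bound, outside a negligible event,

$$\Delta(\hat\lambda)\le3\min_{\mathcal N}\Delta+C(\log|\mathcal N|+\ell^2).\tag{13}$$

For the net in Section 4, the right side is $\lesssim p^2\epsilon_p^2$, where $\epsilon_p^2=p^{-4s/(2s+1)}+\ell/p$.

Call $i$ *good* if $\sum_{j\ne i}\|\hat\lambda_{i,j}-\lambda_{i,j}\|_2^2<\alpha^3p/4$. All but $O(p\epsilon_p^2)$ nodes are good. Suppose that good nodes $i,i'$ have equal estimated labels and different true labels. Then $\hat\lambda_{i,j}$ and $\hat\lambda_{i',j}$ are translates of each other. By A2 and A3, at least $\alpha p$ indices $j$ satisfy

$$\alpha\le d(\lambda_{i,j},\lambda_{i',j})\le\|\hat\lambda_{i,j}-\lambda_{i,j}\|_2+\|\hat\lambda_{i',j}-\lambda_{i',j}\|_2.$$

Squaring and summing contradicts goodness.

There are only $K$ labels, and every cluster contains good nodes. Hence, after a permutation, all good nodes are correctly labeled. Each block contains $\gtrsim p^2$ pairs of good nodes, so

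$$\mathcal L(\hat{\mathbf f},\mathbf f)\lesssim p^{-2}\Delta(\hat\lambda).\tag{14}$$

This proves the proposition for $s<1$. It also shows that $O(\ell)$ nodes are misclassified when $s\ge1/2$.

*Scores.* Define

$$r_q(v)=p^{-1}\sum_j\int\{t+\max(v,v_j)\}f_{q,z_j}(t)\,dt.$$

This function is nondecreasing. By A1 and A3, its slope on $[b,\infty)$ is at least $\alpha^2$. Hoeffding's inequality gives, outside a negligible event,

$$\max_i|R_i-r_{z_i}(v_i)|\le p^{-1/3}.\tag{15}$$

The same holds after deleting two nodes, and for the doubled red scores.

*Exact clustering for $s\ge1/2$.* After deleting $i,i'$, the network satisfies Assumption 1 with $\alpha/2$. Thus each estimated cluster differs from a true cluster by $O(\ell)$ nodes. In particular, it contains at least $\alpha p/2$ correctly labeled nodes with shifts at least $b+\alpha$.

By (15), the correctly labeled members of $T_k$ have shifts at least $b$, and these shifts lie within $O(p^{-1/3})$ of each other. The pigeonhole principle gives $|T_k|\gtrsim p^{2/3}$. Consequently, $|T_k|^{-1}\sum_{j\in T_k}\lambda_{i,j}$ is uniformly within $o(1)$ of a translate of $f_{z_i,k}$.

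The set $T_k$ is independent of the edges at $i$ and $i'$. Outside a negligible event, every bin frequency is therefore within $\ell^{-2}$ of its conditional mean. Hölder continuity gives $d(\hat h_{i,k},f_{z_i,k})=o(1)$, and likewise for $i'$. By A2 and a union bound over pairs, the clustering step recovers the true partition outside a negligible event. Since the loss is bounded, we may analyze the later steps with the true partition.

*Selection.* Under (15), nodes in $B$ have shifts at least $b+\alpha-o(1)$, and nodes in $A$ have shifts at most $b+o(1)$. Moreover, $A$ contains a fixed set $A_0$ of $n$ earliest nodes of $\mathcal C_k$. Each node outside $A_0$ has in expectation at least $4m$ finite blue times to $A_0$. Outside a negligible event, all these counts are at least $2m$.

Condition on the colors, the red times, and which blue times are finite. The events just described are determined by this information. On them,

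$$Y_{i,l}=v_i+X_{i,l},\qquad i\in B,\quad l\le2m,\tag{16}$$

where the $X_{i,l}$ are independent copies of a variable $X$ with density $f_{q,k}/\rho$, and $\rho=\int f_{q,k}$.

*Deconvolution.* Let $f^\circ$, $\varphi$ and $\tau^2$ be the density, characteristic function and variance of $X-\mathbb EX$. For $s\ge1$ and $\Omega\ge1$,

$$\int\omega^2|\varphi(\omega)|^2d\omega\lesssim1,\qquad\int_{|\omega|>\Omega}|\varphi(\omega)|^2d\omega\lesssim\Omega^{-2s}.\tag{17}$$

The first bound holds because $f^\circ$ is Lipschitz and compactly supported. For the second, apply Plancherel's identity to the increment of $(f^\circ)^{(r)}$ at lag $1/\Omega$. This bounds the integral over $\Omega\le|\omega|\le2\Omega$, and we sum dyadically.

Each row of the empirical average in (7) is a product of two independent factors. One has mean $\varphi(\omega)$ and variance at most $1/m$. The other has modulus one, mean $\varphi(-\omega/m)^m$ and variance at most $\omega^2/m$. The average therefore has mean $\varphi(\omega)\varphi(-\omega/m)^m$ and variance at most $\{1+\omega^2|\varphi(\omega)|^2\}/(nm)$.

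For $|\omega|\le\Omega$, Taylor's formula gives

$$\big|\varphi(-\omega/m)^m-e^{-\tau^2\omega^2/(2m)}\big|\le m\big|\varphi(-\omega/m)-e^{-\tau^2\omega^2/(2m^2)}\big|\lesssim|\omega|^3/m^2.$$

Also $\mathbb E(\hat\tau^2-\tau^2)^2\le1/(nm)$ and $0\le\hat\tau^2\le1$. Combining these bounds,

$$\begin{aligned}\mathbb E|\hat\varphi(\omega)-\varphi(\omega)|^2&\lesssim e^{\omega^2/m}\Big\{\frac{1+\omega^2|\varphi(\omega)|^2}{p^2}+|\varphi(\omega)|^2\frac{\omega^4+\omega^6}{p^4}\Big\}\\&\lesssim p^{-2}e^{2\omega^2/m}\{1+\omega^2|\varphi(\omega)|^2\}.\end{aligned}$$

Unconditionally, $\mathbb E(\hat\rho-\rho)^2\lesssim p^{-2}$, and $\rho f^\circ$ is a translate of $f_{q,k}$. Plancherel's identity and (17) now give

$$\mathbb E\,d^2(\hat f_{q,k},f_{q,k})\lesssim\Omega p^{-2}e^{2\Omega^2/m}+\Omega^{-2s}.$$

If $s\ge3/2$, then $\Omega^2\le p$, and both terms are $O(p^{-4s/(2s+1)})$. If $1\le s<3/2$, the first term is $O(\sqrt\ell\,p^{-s-(3/2-s)/2})=o(\psi_p)$, and the second is $O(\psi_p)$. ∎

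### S4. Known shifts and known order

*The known-shift lower bound.* Fix $v_i=y_i$, which is increasing, and use (5). We adapt the usual bump construction (Tsybakov (2009), Chapter 2) to the distance $d$.

Add to $g/2$ a subset of $N\asymp p^{2/(2s+1)}$ disjoint smooth bumps in $[1/4,3/4]$. Each bump has integral zero, width $1/(2N)$ and height $c_0N^{-s}$. For small $c_0$, Assumption 1 holds, after increasing $L_0$ if necessary. The Varshamov–Gilbert lemma gives at least $2^{N/8}$ such functions at mutual $L^2$-distance at least $4\epsilon$, where $\epsilon\asymp c_0N^{-s}$. The Kullback–Leibler divergences between their networks are $O(p^2c_0^2N^{-2s})=O(c_0^2N)$.

The translates of any one function by $|c|\le1$ are covered by $p^{O(1)}$ balls of radius $\epsilon$. Larger translates are far from every function in the family, because their supports are disjoint. Hence each function is at $d$-distance less than $\epsilon$ from only $p^{O(1)}$ others. A greedy selection leaves at least $2^{N/16}$ functions that are $\epsilon$-separated in $d$. For small $c_0$, Fano's inequality gives risk $\gtrsim p^{-4s/(2s+1)}$. This completes (P1) and gives the lower bound in (P3).

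*The upper bound in (P3).* By (P1), only $1/2\le s<3/2$ remains. In this range the clustering step is exact outside a negligible event, so we take the memberships as known.

Suppose first that $s\le1$. In (6), fix the memberships and replace the grid of shifts by an $\eta$-net of nondecreasing vectors, with $\eta=p^{-2/(2s+1)}$. We have $\|S^wf-S^{w'}f\|_2^2\lesssim|w-w'|^{2s}$. Jensen's inequality then gives $\min_{\mathcal N}\Delta\lesssim p^2\eta^{2s}$, while $\log|\mathcal N|\lesssim1/\eta=p^2\eta^{2s}$. The claim follows from (13) and (14).

Suppose next that $1<s<3/2$, and use the array (16). The variables $\bar Y_i$ have nondecreasing means $v_i+\mathbb EX\in[0,2]$. Their errors are independent and sub-Gaussian with variance proxy $1/m$. Let $(\tilde Y_i)$ be the point nearest to $(\bar Y_i)$ in a $p^{-2/3}$-net of nondecreasing vectors, and put $e_i=v_i+\mathbb EX-\tilde Y_i$. The argument for (13), with Hoeffding's inequality, gives

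$$\frac1n\sum_ie_i^2\lesssim p^{-4/3}+\frac{p^{2/3}+\ell^2}{nm}\lesssim p^{-4/3}$$

outside a negligible event.

Given $(\tilde Y_i)$, the residuals $Y_{i,l}-\tilde Y_i$, $l\le m$, are independent with densities $S^{e_i}f^\circ$. Expand these densities about the average shift $\bar e$. The linear terms cancel, so

$$\Big\|\frac1n\sum_iS^{e_i}f^\circ-S^{\bar e}f^\circ\Big\|_2\lesssim\frac1n\sum_i|e_i-\bar e|^s\lesssim p^{-2s/3}.$$

Invert the empirical characteristic function of these residuals on $|\omega|\le\Omega=p^{2/(2s+1)}$, and multiply by $\hat\rho$. By (17), the risk is

$$\lesssim\Omega p^{-2}+\Omega^{-2s}+p^{-4s/3}\lesssim p^{-4s/(2s+1)}.\qquad∎$$
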